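# Lower Bounds on the Time Complexity of Path-Formulated Optimal Routing in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are derived for optimal routing algorithms that keep link flows below capacity and obtain new paths from exact shortest path computations. The work is motivated by an iteration bound of Antonio, Tsai and Huang, in which the size of the network enters only through its diameter $d$. The networks constructed here are directed, have in- and out-degrees at most three, and are lightly loaded both initially and at the optimum. Flow may be divided in any way among the paths already found. If link lengths are first derivatives of the cost, then the worst-case number of iterations needed to reach a constant relative error is $2^{\Theta(d)}$. If the lengths of previously used links may be chosen freely, then $\Omega(d)$ iterations are needed, and $O(d^3)$ suffice for an algorithm that knows the optimum. If all lengths may be chosen freely, with one length vector per iteration and consistent tie-breaking, then $\Omega((\log d/\log\log d)^2)$ iterations are still needed.

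## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Basics

A path-formulated routing algorithm alternates between two tasks. It finds a shortest path for each origin-destination (OD) pair, and it redistributes traffic among the paths found so far. In a distributed network each such iteration requires a round of communication, so it is important to know how the number of iterations grows with the network.

Antonio, Tsai and Huang [1] studied this question for the path-formulated gradient projection (PFGP) algorithm. In their bound the number of nodes $n$ appears only through the hop diameter $d$. When the number of active paths per OD pair is bounded, they obtain $O(d^2/\epsilon)$ iterations for relative error $\epsilon$. The constant depends on the capacities, the smallest demand, and the largest link utilization met during the run.

The present paper asks how far a result of this kind can be carried by changing the algorithm. One might try a better stepsize, a better scaling, or an exact optimization over the known paths. It is shown that none of these gives a bound polynomial in $d$ whose constants depend only on the input data, even at degree three. A polynomial bound becomes possible when the link lengths are changed. However, no choice of lengths removes the dependence on $d$, as long as each iteration uses one length vector and breaks ties consistently.

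### B. Formulation of the Optimal Routing Problem

The model is that of [1,3]. The network is a directed graph in which link $e$ has capacity $C_e$. Each OD pair $w$ has an origin $s_w$, a destination $t_w$ and a demand $r_w$. A *routing* divides each demand among simple paths from $s_w$ to $t_w$. It is *valid* if every link flow satisfies $F_e<C_e$. The ratio $F_e/C_e$ is the *utilization* of $e$. The cost to be minimized over valid routings is

$$D(F)=\sum_e \frac{F_e}{C_e-F_e}. \tag{1}$$

The first derivative length (FDL) of link $e$ is

$$\frac{\partial D}{\partial F_e}=\frac{C_e}{(C_e-F_e)^2}, \tag{2}$$

and the FDL of a path is the sum over its links. A valid routing is optimal if and only if every path that carries flow has minimum FDL for its OD pair [3]. The optimal link flows are unique, by strict convexity.

## II. PATH-GENERATING ALGORITHMS

At iteration $k$, an algorithm holds a set $\mathcal K^{(k)}$ of *known paths* and a valid routing $x^{(k)}$ that uses only those paths. The set $\mathcal K^{(0)}$ contains one minimum-hop path for each OD pair. A link is *known* if it lies on a known path. The algorithm adds paths to form $\mathcal K^{(k+1)}$, and then takes for $x^{(k+1)}$ **any** valid routing on $\mathcal K^{(k+1)}$. It may use randomness, unlimited computation, and complete knowledge of the network.

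Three rules for adding paths are considered.

**(R1)** Each new path is shortest under a convex combination of FDL vectors of valid routings on $\mathcal K^{(k)}$.

**(R2)** Each new path is shortest under a nonnegative length vector that equals $1/C_e$ on every unknown link.

**(R3)** One arbitrary nonnegative length vector is chosen, and one shortest path is added for each OD pair. These paths are *consistent*: if two of them pass through a node $u$ and later through a node $v$, then they coincide from $u$ to $v$.

Under (R1) and (R2), any number of length vectors may be used in one iteration, and all tied paths may be added. Rule (R1) is a special case of (R2).

As long as its routings are valid, the PFGP algorithm obeys (R1) for every stepsize and scaling. So do the flow deviation method [4] and methods that reoptimize over all known paths. Rule (R2) also admits outdated link measurements and multiplicative length updates of the kind used in [5]. Rule (R3) admits random perturbations and lengths designed off-line.

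Consistency is automatic when shortest paths are unique. Some such condition is necessary in (R3), since zero lengths would make every path shortest.

## III. GENERAL TIME COMPLEXITY ISSUES

There is a simple way to slow down path generation. Let $m$ OD pairs share two hub nodes that are joined by $m$ parallel routes. All pairs select the same route, so only one route is found per iteration. This is the network form of the usual simplex examples [6,7], and it requires hubs of degree $m$.

With bounded degree there are two difficulties. First, a hub can carry only a bounded amount of traffic, so different OD pairs must reach the routes over different links. Second, the algorithm can load those links on purpose, in order to steer different pairs toward different routes. A lower bound for all flow update rules must exclude such steering.

Under (R1), steering is defeated by placing a binary tree in front of the choice of route. A shortest path escapes from the traffic of its own OD pair, and the influence of that traffic decays exponentially with depth.

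Under (R3) the algorithm can steer at will, so a different obstacle is needed. Two consistent paths that meet twice must merge. Nested meetings force the paths into bundles, and the bundles are then forced to collide.

## IV. THE NUMBER OF ITERATIONS

### A. Notation

$D^{(k)}$, $D^*$ : The cost of $x^{(k)}$, and the optimal cost.

$E^{(k)}$ : The relative error $(D^{(k)}-D^*)/D^*$.

$N_I$ : The least $k$ with $E^{(k)}\le\epsilon$. Throughout, $0<\epsilon\le3$.

A *road* is a directed path whose interior nodes touch no other links. All trees are complete binary trees. An *out-tree* is directed away from its root, and an *in-tree* toward it.

### B. Assumptions

The instances constructed below satisfy the following conditions.

**(A1)** The network is strongly connected, and all in- and out-degrees are at most three. Capacities lie in $[2,20]$, and all demands equal one.

**(A2)** All OD pairs have the same hop distance, and each has a unique minimum-hop path.

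**(A3)** Every utilization is at most $1/2$, both in the initial routing and at the optimum.

Under (A1) there are at most $3n$ links, and $n\le3^{d+1}$.

### C. The Growth of the Known Paths

Let $g\ge1$ and $m=2^g$. The network $\mathcal N_g$ is a variant of the mesh of trees [14]. It has $m$ OD pairs and is built from the following parts.

1. There are $m$ *trunks*, indexed by $j\in\{0,\dots,m-1\}$, where $j$ is also read as a string of $g$ bits, most significant first. Trunk $j$ is a road of $g$ links, each of capacity $20/(1+j/m)$.
2. Each $s_w$ is the root of an out-tree of depth $3g$. Its nodes are labeled by bit strings in the usual way. A leaf is written $(i,j)$, where $i$ consists of the first $2g$ bits and $j$ of the last $g$ bits. Each $t_w$ is the root of an in-tree labeled in the same way.
3. The first node of trunk $j$ is the root of an in-tree of depth $3g$. Its leaves are the leaves $(i,j)$ of the origin trees, over all $w$ and $i$. Likewise, the last node of trunk $j$ is the root of an out-tree whose leaves are the leaves $(i,j)$ of the destination trees.
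4. Each pair has an *initial road* of $12g$ links from $s_w$ to $t_w$, and a *return road* of $48g$ links from $t_w$ to $s_w$.

Tree links have capacity $20$. Links of the initial and return roads have capacity $2$. A path from an origin through one trunk to a destination has $13g$ links. The network has $\Theta(m^4)$ nodes and diameter $\Theta(g)$.

Only pair $w$ can use its initial road, because $s_w$ can be entered only from $t_w$. The FDL of that road is therefore at most $24g$. A path containing a return road has FDL greater than $24g$. Hence **return roads are used neither at the optimum nor under (R1)**. In both cases, the origin and destination trees of $w$ carry only the traffic of $w$.

**Lemma 1:** The network $\mathcal N_g$ satisfies (A1) through (A3). If at most $m/40$ trunks are known at iteration $k$, then $E^{(k)}>3$.

**Proof:** Conditions (A1) and (A2) hold by construction, and the initial utilization is $1/2$.

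At the optimum, some trunk carries at most one unit. Every OD pair has a path through that trunk with FDL at most

$$12g\cdot\frac{20}{19^2}+g\cdot\frac{10}{9^2}<0.8g.$$

The tree links of any path through a trunk contribute at least $0.6g$. Thus every link of a used trunk has FDL below $1/5$. Since its capacity is at most $20$, its utilization is below $1/2$. A tree link carries at most the flow of one trunk or of one OD pair. This proves (A3).

Giving each pair its own trunk shows that

$$D^*\le m\left(\frac{12g}{19}+\frac g9\right)<mg.$$

Every path other than an initial road passes through a trunk. If at most $m/40$ trunks are known, then they carry at most $m/2$ units, and at least $m/2$ units remain on the initial roads. By convexity, $D^{(k)}\ge m\cdot12g/3=4mg$. □

The next lemma limits the steering described in Section III.

**Lemma 2:** Let the links of an out-tree have nonnegative weights. Suppose that the two links leaving a node have total weight at most that of the link entering it, and at most $\xi_0$ at the root. Then the last link of a minimum-weight path from the root to depth $a$ has weight at most $(2/3)^a\xi_0$.

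**Proof:** Let $\xi$ be the weight of a link on the path, and let $\xi'$ be the weight of its sibling. Taking the sibling, and then always the lighter link down to depth $a$, costs at most

$$\xi'(1+\tfrac12+\tfrac14+\cdots)=2\xi'.$$

By minimality, $\xi\le2\xi'$, and so $\xi\le\frac23(\xi+\xi')$. The weight therefore falls by a factor of at least $3/2$ at each level. □

**Lemma 3:** Under (R1), at most one trunk of $\mathcal N_g$ becomes known in each iteration.

**Proof:** Fix an OD pair and a length vector allowed by (R1). Define the weight of a tree link as its length minus $1/20$. For the FDL vector of a single routing, a tree link with flow $f$ has weight

$$\psi(f)=\frac{20}{(20-f)^2}-\frac1{20}.$$

The function $\psi$ is convex and increasing, with $\psi(0)=0$. Hence $\psi(f)+\psi(f')\le\psi(f+f')$. Also $\psi(1)<1/180$.

By conservation of flow, the origin tree satisfies the hypothesis of Lemma 2 with $\xi_0=1/180$. So does the destination tree, with its links reversed. The hypothesis is preserved by convex combinations of length vectors.

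Let $X$ and $Y$ be the minimum weights of paths from the roots of these two trees to depth $2g$. Any path of the pair through trunk $j$ has length at least

$$\frac{13g}{20}+\frac{gj}{20m}+X+Y. \tag{3}$$

Now let $j'$ be the smallest index of an unknown trunk. That trunk and its two trees carry no flow. Form a path through $j'$ by following the minimizing paths to depth $2g$ at both ends. By Lemma 2, each of its remaining $2g$ links in the origin and destination trees has weight at most $(4/9)^g/180$. Its length is thus at most

$$\frac{13g}{20}+\frac{gj'}{20m}+X+Y+\frac{g(4/9)^g}{90}. \tag{4}$$

Because $(4/9)^g/90<1/(20m)$, the quantity (4) is smaller than (3) for every $j>j'$. So $j'$ is the only unknown trunk that a shortest path can use. It is the same trunk for all pairs and all allowed length vectors. □

**Lemma 4:** Under (R2), the index of every trunk of $\mathcal N_g$ that is known at iteration $k$ has at most $k$ bits equal to one.

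**Proof:** No trunk is known at $k=0$. Suppose the claim holds at iteration $k$, and let a new path pass through an unknown trunk $j$. Let $\pi$ be the shortest prefix of $j$ that is not a prefix of the index of any known trunk. It is empty if no trunk is known.

On its way to trunk $j$, the path visits a node $(i,\pi)$ of an origin tree. Afterwards it visits a node $(i',\pi)$ of a destination tree. For every index with prefix $\pi$, there is a route between these two nodes through the corresponding trunk. All links of these routes are unknown, so they have their zero-flow lengths. The routes differ in length only through their trunks, and the unique shortest one uses the index $\pi0\cdots0$.

A segment of a shortest path is shortest, so $j=\pi0\cdots0$. If $\pi$ is nonempty, then removing its last bit leaves a prefix of a known index. Hence $j$ has at most $k+1$ ones. □

Rule (R3) requires a second network. Its construction, and the proof of the following lemma, are given in the Appendix.

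**Lemma 5:** For each power of two $T\ge2$, there is an instance $\mathcal M_T$ satisfying (A1) through (A3), with $N\ge160$ OD pairs and diameter $T^{\Theta(T)}$. It has a distinguished link $e_0$ and at least $3N/4$ OD pairs called *rigid*, and the following statements hold.

(i) A valid routing that leaves at least half of the total demand on the initial paths has relative error greater than $3$.

(ii) Given consistent paths, at most one for each rigid pair, there is a set of at most $2N/T^2$ links that, together with $e_0$, meets all of them except the initial paths.

### D. The Main Results

**Theorem 1:** On $\mathcal N_g$, every algorithm obeying (R1) has $N_I>2^g/40$. This is $2^{\Omega(d)}$ in terms of the diameter, and $\Omega(n^{1/4})$ in terms of the number of nodes.

**Proof:** By Lemma 3, at most $k$ trunks are known at iteration $k$. Apply Lemma 1. □

**Theorem 2:** On $\mathcal N_g$ with $g\ge30$, every algorithm obeying (R2) has $N_I>g/4=\Omega(d)$.

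**Proof:** Let $k\le g/4$. By Lemma 4 and Hoeffding's inequality, at most $me^{-g/8}\le m/40$ trunks are known at iteration $k$. Apply Lemma 1. □

**Theorem 3:** On $\mathcal M_T$, every algorithm obeying (R3) has

$$N_I>\frac{T^2}{320}=\Omega\left(\left(\frac{\log d}{\log\log d}\right)^2\right).$$

**Proof:** Let $k\le T^2/320$, and apply Lemma 5(ii) to each of the first $k$ iterations. The known paths of rigid pairs, other than their initial paths, are met by at most

$$\frac{2kN}{T^2}+1\le\frac N{80}$$

links. These links carry at most $N/4$ units in total. The pairs that are not rigid have total demand at most $N/4$. At least half of the demand therefore remains on the initial paths, and Lemma 5(i) applies. □

The last theorem shows that the exponential order in Theorem 1 is exact, and that it does not extend to the other two rules. Its proof uses standard tools, namely the Frank–Wolfe estimate [6] and randomized rounding [16].

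**Theorem 4:** Let an instance satisfy (A1) and (A3).

(i) The flow deviation method with exact line search, which obeys (R1), has $N_I=O(n^5\epsilon^{-1}\log(n/\epsilon))$.

(ii) There is an algorithm obeying both (R2) and (R3) that, given an optimal routing, has $N_I=O(d^2(\log n+1/\epsilon))$.

**Proof—Part (i):** Let $m$ be the number of OD pairs. Then $m\le60n$ and $D^*\ge m/20$. The cost never exceeds $D^{(0)}\le3n$, so all utilizations are at most $1-\sigma$, where $\sigma=1/(3n+1)$.

Consider moving a fraction $\tau\le\sigma/(2m)$ of all traffic to the minimum FDL paths. Each utilization changes by at most $m\tau\le\sigma/2$. Along this step, the second derivative of a link cost with respect to its utilization is at most $16/\sigma^3$. Convexity and Taylor's theorem give

$$D^{(k+1)}-D^*\le(1-\tau)(D^{(k)}-D^*)+24nm^2\tau^2\sigma^{-3}.$$

Take $\tau=\epsilon\sigma^3/(960nm)$. After $\lceil\tau^{-1}\ln(120n/\epsilon)\rceil$ iterations, the error is at most $\epsilon/40+\epsilon m/40\le\epsilon D^*$.

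**Proof—Part (ii):** At the optimum, every link has FDL between $1/20$ and $2$. Every path that carries flow therefore has at most $40d$ links.

For each OD pair, draw $q$ paths independently, with probabilities equal to their optimal flows, and send $1/q$ along each. The resulting link flow $F_e$ has mean $F_e^*$ and variance at most $F_e^*/q$. By the Chernoff bound, $F_e>\frac34C_e$ has probability at most $e^{-q/12}$. By Markov's inequality, with probability at least $3/4$,

$$\sum_e(F_e-F_e^*)^2\le\frac4q\sum_eF_e^*\le\frac{80D^*}q.$$

The first-order change in cost is zero, because all drawn paths have minimum FDL. Up to utilization $3/4$, the second derivative of a link cost with respect to its flow is at most $32$. For a suitable $q=O(\log n+1/\epsilon)$, some outcome is thus valid and has relative error at most $1280/q\le\epsilon$. Fix this outcome.

Each node lies on at most $120q$ drawn paths. Greedy coloring divides these paths into $O(qd)$ families of node-disjoint paths. The families are treated one after another. While a family is treated, every known link outside it is *blocked* by giving it length $20d+1$. All other links have length $1/C_e$. Ties are broken consistently.

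Let $P$ be a path of the family. Its length is at most $20d$, so the shortest path returned for its OD pair contains no blocked link. If that path differs from $P$, consider the first link by which it leaves $P$. This link is not in the family, by node-disjointness, so it was unknown. It is blocked from then on. At most $120d$ links leave nodes of $P$, so $P$ becomes known within $120d+1$ iterations.

The initial routing is kept until all families have been treated, and the drawn routing is then installed. □

### E. Summary of the Results

Fix $0<\epsilon\le3$. Each corollary gives the number of iterations taken by the best algorithm obeying the stated rule, on the worst instance of diameter at most $d$ that satisfies (A1) through (A3). They follow from the theorems and from $\log n=O(d)$.

**Corollary 1:** Under (R1), this number is $2^{\Theta(d)}$.

**Corollary 2:** Under (R2), it is $\Omega(d)$ and $O(d^3)$.

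**Corollary 3:** Under (R3), it is $\Omega((\log d/\log\log d)^2)$ and $O(d^3)$.

## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Comparison with Previous Results

The diameter enters the bound of [1] through the ratio of the largest to the smallest hop distance of an OD pair. Under (A2) this ratio is one, so that bound can grow on $\mathcal N_g$ only through the utilizations met during the run. Theorem 1 holds for every valid run, whatever its utilizations are. Proposition 6 of [1] bounds an inner product with $x^{(k+1)}-y$ without a factor $\|x^{(k+1)}-y\|$, and this appears to be where a dependence on the number of OD pairs is lost. The later bound of the same authors [2] grows with the number of paths that share a link, which is compatible with Theorem 1.

Lower bounds for methods based on linear minimization are given by Jaggi [6], Garber [7], and Klein and Young [8]. They concern simplices and general packing problems, not networks of bounded degree. The device of revealing one of many similar alternatives per iteration is borrowed from this literature. What Lemmas 2 and 3 add is that the device can be realized at degree three and logarithmic diameter, against every choice of flows.

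The closest predecessors of Theorem 3 are the rounding and integrality gap examples of Leighton, Rao and Srinivasan [9] and of Chuzhoy, Guruswami, Khanna and Talwar [10]. They force congestion of order $\log n/\log\log n$ when each pair uses one path, and the level-zero block in the Appendix is modeled on them. Such gaps are at most logarithmic in the length of the flow paths [9]. Theorem 3 passes this limit by also using consistency. The cost of forced merging has been studied for confluent flows [11], where the gap is logarithmic, and for a single system of shortest paths [12], where large gaps are known for general networks. Theorem 3 concerns mixtures of many such systems, with bounded degrees and capacities.

Awerbuch, Khandekar and Rao [13] solve related flow problems in a number of rounds polynomial in the path length and in $\log n$. Their algorithms spread flow over approximately shortest paths, and so fall outside the rules considered here.

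### B. Conclusions

For algorithms that generate exact minimum FDL paths, a small diameter does not ensure fast convergence. On lightly loaded networks of degree three, the worst-case number of iterations is exponential in the diameter, regardless of how the flows are updated. Freedom in choosing the link lengths reduces this to a polynomial, but under (R2) and (R3) it does not remove the diameter from the bound.

Several questions remain. The algorithm of Theorem 4(ii) is given the optimum, so it marks a limit on the lower bounds and is not a practical method. The gaps in Corollaries 2 and 3 are open. Finally, the networks used here are specially constructed and directed. No lower bound is claimed for bidirectional networks or for the random graphs considered in [1].

## APPENDIX

This appendix constructs $\mathcal M_T$, establishes three propositions about it, and then proves Lemma 5.

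**Additional Notation:** Put $b=288T^4$ and $b_0=72T^{6T+2}$. The integer $N$ is fixed below. The numbers $1,\dots,N$ are called *lanes*. A *block* is a layered network with one input node and one output node for each lane.

A *level-zero block* is built as follows. Input $x$ is the root of an out-tree with $T$ leaves, labeled $(x,1),\dots,(x,T)$. These labels are called *strands*. Next come $b_0$ *crossings* in series. Each crossing has a partition of the $NT$ strands into groups of size $T$. The current nodes of a group are the leaves of an in-tree. A *central link* joins its root to the root of an out-tree, whose leaves receive the same $T$ labels. After the last crossing, the nodes $(x,1),\dots,(x,T)$ are the leaves of an in-tree rooted at output $x$.

A *block of level $\ell+1$* consists of $b$ *stages* in series. Each stage has a partition of the lanes into groups of size two, and contains its own block of level $\ell$. For each group $\{x,y\}$ it has two *switch* nodes, $u$ and $v$, with the following links:

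- from the stage inputs $x,y$ to $u$, and from $u$ to the inputs $x,y$ of the inner block;
- from the outputs $x,y$ of the inner block to $v$, and from $v$ to the stage outputs $x,y$.

The *top block* has level $4T$. All partitions, in all of its stages and crossings, are chosen independently and uniformly at random. Every input-output path of the top block has the same number $H$ of links. This number does not depend on $N$, and $H=T^{\Theta(T)}$. There are at most $H$ blocks in all. Put $V=(TH)^{H+2}$, and let $N$ be the least power of two with $N\ge32V^2$.

OD pair $x$ runs from input $x$ to output $x$ of the top block. It also has an initial road of $H-1$ links of capacity $2$. To make the network strongly connected, the destinations are made the leaves of an in-tree and the origins the leaves of an out-tree. A link $e_0$ joins the root of the former to the root of the latter. All links outside the initial roads have capacity $20$.

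**Proposition 1:** Let $t\ge2$ and $0<\beta_0\le1$, and let $U$ be a set whose size $z\ge6t^2/\beta_0$ is a multiple of $t$. Choose at least $72t^2\beta_0^{-2t}$ independent uniform partitions of $U$ into groups of size $t$. With probability at least $1-(2/e)^z$, every subset of size $\beta z\ge\beta_0z$ contains at least $\beta^tz/(2t)$ groups of one of the partitions.

**Proof:** Fix the subset, and let $Z$ count the groups of one partition that it contains. The mean of $Z$ is at least

$$\frac zt\left(\beta-\frac tz\right)^t\ge\frac56\cdot\frac{\beta^tz}t.$$

Generate the partition from a uniform permutation of $U$. A transposition changes $Z$ by at most two, so revealing the entries one at a time gives a martingale with $z$ differences, each at most two in absolute value. By Azuma's inequality [15],

$$P\left[Z<\frac{\beta^tz}{2t}\right]\le\exp\left(-\frac{\beta^{2t}z}{72t^2}\right).$$

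All the partitions fail with probability at most $e^{-z}$. There are at most $2^z$ subsets. □

Define an undirected graph $\Gamma$. Its vertices are the lanes, the strands of each level-zero block, and the groups of each partition. Every strand is joined to its lane, and every group to its members. All degrees are at most $TH$. Lane $x$, and with it OD pair $x$, is *rigid* if the vertices within distance $H$ of $x$ induce a tree.

**Proposition 2:** With probability at least $3/4$, at least $3N/4$ lanes are rigid.

**Proof:** Explore $\Gamma$ from $x$ in breadth-first order. On reaching a group within distance $H$, reveal its other members one at a time. At most $V$ elements are seen in this process. Each revealed member is uniform among the elements not yet assigned in its partition. The probability that it is, or belongs to, a lane already encountered is therefore at most $2V/N$.

If this never happens, then each revealed member leads to a new lane and its strands, and the explored graph is a tree. So $x$ fails to be rigid with probability at most $2V^2/N\le1/16$. Markov's inequality completes the proof. □

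**Proposition 3:** Let $x$ be rigid. A path from input $x$ to output $x$ within the top block keeps its strand through every crossing. It leaves every stage and every block on the lane on which it entered.

**Proof:** Record the successive lanes, strands and groups of the path. This gives a closed walk from $x$ in $\Gamma$, of length at most $H$. The walk lies in a tree, so it traverses every edge an even number of times.

A group of a crossing is visited at most once. The walk must therefore leave it by the edge on which it arrived. This proves the claim for crossings, and hence for level-zero blocks.

Now suppose the claim holds for the inner block of a stage. Let the path enter the stage on lane $y$, enter and leave the inner block on lane $y'$, and leave the stage on lane $y''$. Both switches then belong to the group containing $y'$. The walk traverses exactly four edges at this group, and their other ends are $y,y',y',y''$. Parity gives $y''=y$. The claim follows by induction on the level. □

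Apply Proposition 1 to each block of positive level, with $t=2$ and $\beta_0=1/T$. Apply it to each level-zero block, with $t=T$, $z=NT$ and $\beta_0=T^{-3}$. The total failure probability is at most $H(2/e)^N<1/2$. Hence some choice of partitions satisfies all of these conclusions together with that of Proposition 2. This choice defines $\mathcal M_T$.

**Proof of Lemma 5:** Conditions (A1) and (A2) hold by construction. The diameter is at least $H-1$ and is $O(H+\log N)$. Since $\log N=O(H\log(TH))$, the diameter is $T^{\Theta(T)}$.

Route each pair along its own lane, dividing it equally among its strands in every level-zero block. All links in any one layer of the top block then carry the same flow, which is at most one. All input-output paths of the top block therefore have the same FDL, which is at most $20H/361$. Initial roads and paths through $e_0$ are longer. This routing is thus optimal, which gives (A3) and $D^*\le NH/19$.

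If at least half of the demand remains on the initial roads, then by convexity the cost is at least $N(H-1)/3>4D^*$. This proves (i).

For (ii), discard the initial roads and the paths through $e_0$. The remaining paths lie within the top block, so Proposition 3 applies to them. Each passes through every block. Call a lane of a block *occupied* if one of the paths enters the block on that lane.

Consider a block of positive level with a set $S$ of $\beta N$ occupied lanes. By Proposition 3, each of its stages is entered on exactly the lanes of $S$. Paths that enter a stage on lanes of the same group pass through both switches of that group. By consistency, they enter the inner block on the same lane. The number of occupied lanes of the inner block is therefore $|S|$ minus the number of groups contained in $S$.

If $\beta\ge1/T$, Proposition 1 provides a stage whose inner block has occupied fraction $\beta'\le\beta-\beta^2/4$. Then

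$$\frac1{\beta'}\ge\frac1\beta+\frac14.$$

If $\beta<1/T$, any stage has $\beta'\le\beta$. Descending through all $4T$ levels thus leads to a level-zero block with at most $N/T$ occupied lanes.

Paths that enter this block on the same lane also leave it on the same lane, so they coincide inside it. Hence at most $N/T$ strands are used, and every path keeps its strand throughout the block.

As long as at least $N/T^2$ used strands remain, they form a fraction at least $T^{-3}$ of all strands. By Proposition 1, they contain a whole group of some crossing. Select the central link of that group and remove its $T$ strands. At most $N/T^2$ links are selected in this way. Fewer than $N/T^2$ strands then remain, and one central link is selected for each of them. The selected links number at most $2N/T^2$ and meet all the paths. □
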